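# SHAPE PRESERVATION BY OPTIMALLY RE-WEIGHTED ESTIMATORS OF CONDITIONAL DENSITY WITH ONE COVARIATE

Claude

*Autonomous unpublished manuscript*

**Abstract**

The re-weighted Nadaraya-Watson (RNW) estimator uses nonnegative weights that reproduce linear functions. Among all such weights we take, separately at each point, those minimizing the standard finite-sample bound on the mean squared error. For one covariate and arbitrary distinct design points, we prove that the resulting smoother is totally positive of order two and preserves monotonicity and convexity on the whole range of the design, although no shape constraint is imposed. The RNW weights in general preserve neither shape, and convexity can be lost if the squared bias is replaced by any higher power. At interior points, under the conditions of Wang and Xiong (2017), the corresponding conditional density estimator has the limit law of the RNW estimator with the Epanechnikov kernel. With probability tending to one, its weights at such a point also minimize the bound among signed weights.

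**Keywords** re-weighted Nadaraya-Watson estimation; conditional density; minimax linear estimation; shape preservation; total positivity

**2000 Mathematics Subject Classification** 62G07; 62G08; 41A36

## 1 Introduction

The RNW method was applied to conditional distributions by Hall, Wolff and Yao (1999), to regression by Cai (2001), and to conditional densities by De Gooijer and Zerom (2003). Wang and Xiong (2017) established its asymptotic normality for conditional densities with two kernels and two bandwidths. The appeal of the method is that it has the bias of the local linear (LL) estimator while keeping the nonnegative weights of the Nadaraya-Watson (NW) estimator.

The NW estimator has a second finite-sample property. It maps monotone data to a monotone curve on every design exactly when its kernel is log-concave (see Mukerjee (1988), Pinelis (2021)). There are several ways to combine shape preservation with the LL bias. Convolving the linear interpolant of the data with a kernel (Clark (1977)) preserves monotonicity and convexity, but convolution estimators have inflated variance under random design (Chu and Marron (1991)). The closest result to ours concerns the mass recentred smoother of Müller and Song (1993), which shifts the kernel horizontally. Mammen and Marron (1997) showed that it performs like the LL smoother and preserves monotonicity. If the kernel is totally positive of order three, the theory in Karlin (1968) gives convexity as well, but for the efficient Epanechnikov kernel convexity fails (Remark 3.4). Aït-Sahalia and Duarte (2003) obtained shape properties for the LL slope estimate, and Hall and Huang (2001) enforced monotonicity by weights that depend on the responses.

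A separate line of work chooses weights for accuracy alone. Sacks and Ylvisaker (1978) minimized the maximum risk over all real weights on the given design; see also Roll, Nazin and Ljung (2005). Here a different quadratic program is solved at each point, and nothing in the formulation ties neighbouring solutions together. Does re-weighting keep the shape preservation of NW? If it does not, how much accuracy must nonnegative, linear-reproducing weights give up in order to preserve shape?

In this paper we show that the answer to the first question is no, and that for one covariate no accuracy need be given up in the Sacks-Ylvisaker criterion. On every design with distinct points, the pointwise optimal nonnegative weights already preserve monotonicity, likelihood ratio order and convexity. To our knowledge this has not been observed before. It replaces the asymptotic efficiency statements for earlier shape-preserving smoothers by exact optimality in each sample. We also show that the result is borderline with respect to the criterion, and we derive the limit law of the estimator for $\alpha$-mixing data. Section 2 defines the estimators, Section 3 gives the conditions and results, and Section 4 contains the proofs. Two quoted lemmas are collected in Section 5.

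## 2 Model and Estimators

### 2.1 Model

The observations $(X_i,Y_i)$, $1\le i\le n$, come from a strictly stationary process in $\mathbb R^2$ with strong mixing coefficients $\alpha(\cdot)$. Write $g$ for the density of $X_1$, and $f(y|x)$ for the conditional density of $Y_1$ given $X_1=x$. Let $t_1<\dots<t_n$, $n\ge2$, be the ordered covariates, assumed distinct. Let $Y_{[i]}$ be the response at $t_i$, and put $I=[t_1,t_n]$. For a kernel $\Lambda$ and a bandwidth $b=b_n$, we consider
$$\widehat f_w(y|x)=\sum_{i=1}^n w_i(x)\Lambda_b(Y_{[i]}-y),\qquad \Lambda_b(\cdot)=\Lambda(\cdot/b)/b,\tag{2.1}$$
with weights satisfying
$$\sum_{i=1}^n w_i=1,\qquad \sum_{i=1}^n (t_i-x)w_i=0.\tag{2.2}$$
Let $\mathcal W(x)$ be the set of nonnegative solutions of (2.2). It is nonempty exactly when $x\in I$.

Data $z_1,\dots,z_n$ are called nondecreasing, or convex, if the broken line through the points $(t_i,z_i)$ is so. A family of weights *preserves* one of these shapes if the fit $x\mapsto\sum_i w_i(x)z_i$ has it whenever the data do.

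### 2.2 RNW and LL estimators

For a kernel $K$, a bandwidth $h=h_n$ and $u_i=(t_i-x)/h$, the RNW and LL weights are
$$w_i^{RNW}(x)\propto\frac{K(u_i)}{1+\eta u_iK(u_i)},\qquad w_i^{LL}(x)\propto K(u_i)(1-\eta u_i).\tag{2.3}$$
In each case $\eta$ and the normalization are determined by (2.2), and the RNW denominators are required to be positive. The RNW weights exist when there are points of positive kernel weight on both sides of $x$. They then belong to $\mathcal W(x)$.

### 2.3 Optimally re-weighted estimator

Fix constants $\beta\ge0$ and $\tau>0$ that do not depend on $x$. For real weights satisfying (2.2), set
$$R(w)=\{B(w)+\beta\}^2+\tau V(w),\qquad B(w)=\sum_i|w_i|(t_i-x)^2,\qquad V(w)=\sum_iw_i^2.\tag{2.4}$$
Let $w^*(x)$ be the minimizer of $R$ over $\mathcal W(x)$, which is unique by strict convexity. Write $\widehat f^*=\widehat f_{w^*}$.

To interpret (2.4), let $\nabla_{ij}=\int s^i\Lambda^j(s)\,ds$ and $f^{(i,j)}=\partial_x^i\partial_y^jf(y|x)$. Suppose that the pairs are independent, that $\Lambda$ is a symmetric density, and that $f\le M$, $|f^{(2,0)}|\le L_1$ and $|f^{(0,2)}|\le L_2$ everywhere. By Taylor's formula, the mean squared error of (2.1) given the design is at most $L_1^2R(w)/4$, where
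$$\beta=L_2\nabla_{21}b^2/L_1,\qquad \tau=4M\nabla_{02}/(L_1^2b).$$
Thus $\beta$ represents the bias caused by the second bandwidth.

In regression the criterion is exact. If $|m''|\le L$ and the errors are uncorrelated with variance $\sigma^2$, then the maximum risk of $w\in\mathcal W(x)$ equals $L^2R(w)/4$ with $\beta=0$ and $\tau=4\sigma^2/L^2$. Weights violating (2.2) have infinite maximum risk. Hence $w^*(x)$ is then minimax among all nonnegative weights.

Call $x\in I$ *regular* if $w^*(x)$ has at least two positive entries. An irregular point is necessarily a design point that receives all the weight. At a regular point, Lemma 4.1 gives unique numbers $l<x<r$ such that
$$w_i^*(x)=\lambda\{(t_i-l)(r-t_i)\}_+,\qquad \lambda=\{B(w^*(x))+\beta\}/\tau.\tag{2.5}$$
So $\widehat f^*$ is an NW estimator with the Epanechnikov kernel $K_0(u)=\frac34(1-u^2)_+$, whose centre and width are both determined by the design.

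## 3 Assumptions and the Main Results

Throughout, $C$ is a positive constant that may differ between occurrences. The following conditions refer to a fixed point $(x,y)$.

(A1) $K$ and $\Lambda$ are bounded symmetric densities that vanish outside $[-1,1]$.

(A2) Near $x$, the density $g$ has a bounded second derivative, and $g(x)>0$. Near $(x,y)$, the function $f(\cdot|\cdot)$ is twice continuously differentiable, and $f(y|x)>0$.

(A3) For each $j\ge1$, the vectors $(X_1,X_{j+1})$, $(X_1,X_{j+1},Y_1)$, $(X_1,X_{j+1},Y_{j+1})$ and $(X_1,X_{j+1},Y_1,Y_{j+1})$ have densities. These are bounded uniformly in $j$ when the covariate and response arguments lie in fixed neighbourhoods of $x$ and $y$, respectively.

(A4) $\alpha(j)=O(j^{-\gamma})$ for some $\gamma>3$, and $h\to0$, $b\to0$, $nhb\to\infty$. There are positive integers $j_n=o((nhb)^{1/2})$ with $\{n/(hb)\}^{1/2}\alpha(j_n)\to0$.

**Remark 3.1** These are the conditions of Theorem 3.1 in Wang and Xiong (2017). Conditions (A2)-(A4) are used only in Theorems 3.3 and 3.4(2). The other results are deterministic.

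Our main result is the following.

**Theorem 3.1** *Let $t_1<\dots<t_n$, $\beta\ge0$ and $\tau>0$ be arbitrary.*

(1) *The map $w^*$ is continuous on $I$. The interval $I$ splits into at most $2n-3$ subintervals, on each of which $w^*$ is a polynomial in $x$ of degree at most two.*

(2) *For $x<x'$ in $I$ and $i<j$,*
$$w_i^*(x)w_j^*(x')\ge w_j^*(x)w_i^*(x').\tag{3.1}$$
*In particular, $w^*$ preserves monotonicity on $I$.*

(3) *$w^*$ preserves convexity on $I$.*

**Corollary 3.1** *Let $f_1,\dots,f_n$ be probability densities, and put $\bar f(y|x)=\sum_iw_i^*(x)f_i(y)$ for $x\in I$. If $f_i$ increases with $i$ in the stochastic order, or in the likelihood ratio order, then $\bar f(\cdot|x)$ increases with $x$ in the same order. If the numbers $\int\psi f_i$ are finite and form convex data, then $\int\psi(y)\bar f(y|x)\,dy$ is convex in $x$.*

**Remark 3.2** The choice $f_i=\Lambda_b(Y_{[i]}-\cdot)$ gives $\widehat f^*$. If the responses increase with the covariate, all its conditional quantile curves are therefore nondecreasing. For independent noisy pairs, the choice $f_i=\Lambda_b*f(\cdot|t_i)$ shows that the expectation of $\widehat f^*$ given the design inherits stochastic monotonicity from $f$. It also inherits the likelihood ratio order when $\Lambda$ is log-concave. One may also smooth an order-restricted fit, such as that of Mösching and Dümbgen (2021), without destroying its order. Since Theorem 3.1 is deterministic, $\beta$ and $\tau$ may be chosen from the data.

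By definition, $R(w^*(x))\le R(w^{RNW}(x))$ for every kernel and bandwidth. The next result extends the comparison to signed weights, including those of LL.

**Theorem 3.2** *Let $x$ be regular, and suppose that*
$$3-2\sqrt2\le\frac{r-x}{x-l}\le3+2\sqrt2.\tag{3.2}$$
*Then $w^*(x)$ minimizes $R$ over all real weights satisfying* (2.2).

**Theorem 3.3** *Let $\beta=\beta_n\ge0$ and $\tau=\tau_n>0$ be nonrandom, and define $h>0$ by*
$$\tfrac43\,ng(x)h^3\big(\tfrac15h^2+\beta\big)=\tau.\tag{3.3}$$
*Suppose that* (A1)-(A4) *hold. Then, with probability tending to one, $x$ is a regular point of $I$ and* (3.2) *holds. Moreover,*
$$\widehat f^*(y|x)-f(y|x)=\tfrac1{10}h^2f^{(2,0)}(y|x)+\tfrac12b^2\nabla_{21}f^{(0,2)}(y|x)+o_p(h^2+b^2)+(nhb)^{-1/2}T_n,\tag{3.4}$$
*where $T_n\xrightarrow{D}N\big(0,\tfrac35\nabla_{02}f(y|x)/g(x)\big)$.*

**Remark 3.3** Expansion (3.4) is that of Wang and Xiong (2017) with $K=K_0$. The root of (3.3) minimizes the asymptotic criterion $(h^2/5+\beta)^2+3\tau/\{5ng(x)h\}$. Thus the local bandwidth adjusts to $g(x)$ without a pilot estimate. Theorems 3.1 and 3.2 also show that the unrestricted Sacks-Ylvisaker weights preserve both shapes on every interval where (3.2) holds.

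The weights in (2.3) behave differently.

**Theorem 3.4** (1) *Let $K$ satisfy* (A1) *and be continuous and positive on $(-1,1)$. For each $h>0$ there are a design and an interval on which the RNW weights exist but preserve neither monotonicity nor convexity.*

(2) *Let $K=K_0$, and assume* (A2)-(A4). *Let $F_n$ be the RNW or LL fit to the convex data $z_i=t_i^2$. Then $F_n$ is smooth near $x$ with probability tending to one, and $F_n''(x)\to-2/5$ in probability.*

Finally, the criterion (2.4) lies at the edge of the range in which Theorem 3.1 is true.

**Proposition 3.1** (1) *For each $\beta<0$ and $\tau>0$, there is a three-point design on which the minimizer of $R$ over $\mathcal W(x)$ preserves neither monotonicity nor convexity.*

(2) *For each $\rho>2$, there are a four-point design and a $\tau>0$ for which the minimizer of $B^\rho+\tau V$ over $\mathcal W(x)$ does not preserve convexity.*

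**Remark 3.4** The varying width in (2.5) matters. Take the design $-a,0,a$ with $0<a<1$, and use NW weights with kernel $K_0$, bandwidth one and centre $c$ near zero. These satisfy (2.2) at $x=4a^2c/(3-2a^2-3c^2)$, and the middle weight is $\{3-2a^2/(1-c^2)\}^{-1}$. Hence the mass recentred fit to the convex data $(1,0,1)$ has a strict local maximum at $x=0$.

**Remark 3.5** Theorem 3.1(3) has no analogue for arbitrary designs in the plane. On the design $(\pm1,\pm1)$, nonnegative linear-reproducing weights must interpolate at the four corners. The data $x_1x_2$ and $-x_1x_2$ are restrictions of the convex functions $(x_1\pm x_2)^2/2-1$. A convexity-preserving fit to $x_1x_2$ would therefore be affine, and no affine function interpolates these data.

## 4 Proof

Let $\mathcal P$ be the space of polynomials of degree at most two, and let $[p]$ be the coefficient of $t^2$ in $p$. For an index set $S$ with $|S|\ge2$, define an inner product on $\mathcal P$ by
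$$\langle p,\tilde p\rangle_S=\sum_{i\in S}p(t_i)\tilde p(t_i)+\tau[p][\tilde p].$$
Define $k_{S,s}$, $q_{S,x}$ and $\dot q_{S,x}$ in $\mathcal P$ by requiring, for all $p\in\mathcal P$,
$$\langle k_{S,s},p\rangle_S=p(s),\qquad\langle q_{S,x},p\rangle_S=p(x)-\beta[p],\qquad\langle\dot q_{S,x},p\rangle_S=p'(x).\tag{4.1}$$
The coefficients of $q_{S,x}$ are polynomials of degree at most two in $x$, and $\partial_xq_{S,x}=\dot q_{S,x}$.

Let $1,P_1,P_2$ be the monic orthogonal basis for this inner product. Then
$$[k_{S,s}]=\frac{P_2(s)}{\|P_2\|_S^2},\qquad \dot q_{S,x}=\frac{P_1}{\|P_1\|_S^2}+[\dot q_{S,x}]P_2.\tag{4.2}$$
The zero of $P_1$ is the mean of $\{t_i:i\in S\}$. The polynomial $P_2$ is orthogonal to affine functions under counting measure on these points, so it has two distinct zeros in their convex hull. When $|S|=2$, the zeros are the points themselves.

Call $q\in\mathcal P$ a *generator* at $x\in I$ if the vector $w_i=q(t_i)_+$ belongs to $\mathcal W(x)$ and $[q]=-\{B(w)+\beta\}/\tau$. We need three lemmas.

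**Lemma 4.1** (1) *A generator exists at each $x\in I$, and every generator satisfies $q(t_i)_+=w_i^*(x)$ for all $i$.*

(2) *Let $|S|\ge2$, and suppose that $q(t_i)\ge0$ for $i\in S$ and $q(t_i)\le0$ for $i\notin S$. Then $q$ is a generator at $x$ if and only if $q=q_{S,x}$.*

**Proof** On the polytope $\mathcal W(x)$, $B$ is linear and $R$ is a strictly convex quadratic. By the Karush-Kuhn-Tucker conditions, $w\in\mathcal W(x)$ is optimal if and only if there is an affine function $A$ such that
$$\tau^{-1}\{B(w)+\beta\}(t_i-x)^2+w_i\ge A(t_i)\quad\text{for all }i,$$
with equality when $w_i>0$. This is (1), with $q(t)=A(t)-\tau^{-1}\{B(w)+\beta\}(t-x)^2$.

Under the sign conditions in (2), the requirements on a generator read
$$\langle q,1\rangle_S=1,\qquad\langle q,t-x\rangle_S=0,\qquad\langle q,(t-x)^2\rangle_S=-\beta.$$
These equations define $q_{S,x}$. $\square$

At a regular point the generator is therefore unique, and $B(w^*(x))>0$. The generator has a negative leading coefficient and takes positive values, so it equals $\lambda(t-l)(r-t)$. Since $x$ is an average of points in $(l,r)$, we obtain (2.5). In particular, the support of $w^*(x)$ consists of consecutive indices.

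The next lemma is the heart of the argument. Its proof adapts the polynomial division used for Gaussian quadrature (see Szegő (1975)), with $l,x,r$ in the role of the nodes.

**Lemma 4.2** *Let $x$ be regular, and let $\{i:l<t_i<r\}\subset S\subset\{i:l\le t_i\le r\}$. Then:*

(1) *$\dot q_{S,x}(l)<0<\dot q_{S,x}(r)$;*

(2) *for every convex $\varphi:\mathbb R\to\mathbb R$ and $s\in\{l,r\}$, we have $\sum_{i\in S}k_{S,s}(t_i)\varphi(t_i)\le\varphi(s)$.*

**Proof** Write $B=B(w^*(x))$, $e(t)=(t-x)(t-r)$ and $c_0=\sum_{i\in S}e(t_i)$. For $i\in S$, (2.5) gives
$$(t_i-l)e(t_i)=-\lambda^{-1}w_i^*(x)(t_i-x).$$
Every $p\in\mathcal P$ has the form $p(t)=p(l)+(t-l)\{[p](t-x)+c\}$ for some constant $c$. Hence, by (2.2),
$$\sum_{i\in S}p(t_i)e(t_i)=c_0p(l)-[p]B/\lambda.$$
Taking $p=e$ and using $e(l)>0$ shows that $c_0>0$. Adding $\tau[p]$ and using $\tau\lambda=B+\beta$ yields
$$\langle p,e\rangle_S=c_0p(l)+\frac\beta\lambda[p],\qquad p\in\mathcal P.\tag{4.3}$$

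For (1), put $p=\dot q=\dot q_{S,x}$ in (4.3). The left side is $e'(x)=x-r<0$. If $[\dot q]\ge0$, it follows that $\dot q(l)<0$. If $[\dot q]<0$, the same conclusion follows from (4.2), because $P_1(l)<0$ and $P_2(l)\ge0$. The reflection $t\mapsto-t$ exchanges the two endpoints and reverses the sign of the derivative, so it gives $\dot q(r)>0$.

For (2), reflection allows us to take $s=r$. Let $k=k_{S,r}$. By (4.2), $[k]\ge0$, so $k$ is convex. Also $k(r)=\|k\|_S^2>0$. With $p=k$, the left side of (4.3) is $e(r)=0$, and hence $k(l)\le0$. Thus there is a $\zeta\in[l,r)$ with $k\le0$ on $[l,\zeta]$ and $k\ge0$ on $[\zeta,r]$.

By (4.1), the two sides of the asserted inequality agree for affine $\varphi$. We may therefore assume that $\varphi(\zeta)=\varphi(r)=0$. Then $\varphi\ge0$ on $[l,\zeta]$ and $\varphi\le0$ on $[\zeta,r]$. So every term $k(t_i)\varphi(t_i)$, $i\in S$, is nonpositive, and (2) follows. $\square$

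For the probabilistic statements we use the time order of the sample. Put
$$u_i=\frac{X_i-x}h,\qquad N=ng(x)h,\qquad \nu_n=\frac1N\sum_{i=1}^n\delta_{u_i}.$$
Let $m_n(t)=E\{\Lambda_b(Y_1-y)\mid X_1=t\}$ and $\varepsilon_i=\Lambda_b(Y_i-y)-m_n(X_i)$.

**Lemma 4.3** *Assume* (A2)-(A4).

(1) *If $\psi$ is bounded, measurable and zero outside $[-2,2]$, then $\int\psi\,d\nu_n\to\int\psi(u)\,du$ in probability.*

(2) *If also* (A1) *holds and $Z_n(s)=\sum_i\varepsilon_i1(s<u_i\le2)$, then $\sup_{|s|\le2}EZ_n(s)^2\le Cnh/b$ for large $n$.*

**Proof** In (1), the expectation converges by continuity of $g$. Each $\psi(u_i)$ has variance at most $Ch$. By (A3) and Lemma 5.1, the covariance at lag $j$ is at most $C\min(h^2,j^{-3})$ in absolute value. These bounds sum to $O(h^{4/3})$, so the variance of $\int\psi\,d\nu_n$ is $O(1/(nh))$.

In (2), the summands are centred, are bounded by $C/b$, and have variance at most $Ch/b$. They are also dominated by $\{\Lambda_b(Y_i-y)+C\}1(|u_i|\le2)$, so (A3) bounds each absolute covariance by $Ch^2$. By Lemma 5.1, the sum of the absolute covariances over positive lags is at most
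$$C\sum_{j\ge1}\min(h^2,b^{-2}j^{-3})\le Ch^2(hb)^{-2/3}=o(h/b).$$
All these bounds are uniform in $s$. $\square$

**Proof of Theorem 3.1**

**Step 1** We first divide $I$ into cells. By Lemma 4.1, the support of $w^*(x)$ equals a given set $S$ with $|S|\ge2$ if and only if
$$q_{S,x}(t_i)>0\quad(i\in S),\qquad q_{S,x}(t_i)\le0\quad(i\notin S).$$
These are finitely many polynomial inequalities in $x$, and there are only finitely many irregular points. Hence there are knots $t_1=\xi_0<\dots<\xi_m=t_n$ such that, on each open cell between consecutive knots, all points are regular and have the same support $S$.

The weak forms of the inequalities persist at the ends of the cell. By Lemma 4.1, $q_{S,x}$ is a generator there too. Thus
$$w_i^*(x)=q_{S,x}(t_i)1(i\in S)\tag{4.4}$$
on the closed cell. In particular, $w^*$ is continuous and piecewise quadratic.

**Step 2** We show that the support moves to the right. On a cell, $l(x)$ and $r(x)$ are simple zeros of $q_{S,x}$. Implicit differentiation and Lemma 4.2(1) give
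$$l'(x)=-\frac{\dot q_{S,x}(l)}{\lambda(r-l)}>0,\qquad r'(x)=\frac{\dot q_{S,x}(r)}{\lambda(r-l)}>0.$$
At a regular knot $\xi$ the generator is unique, so $l$ and $r$ are continuous there. Hence both increase strictly on every interval of regular points. Let $S_0$ be the support at $\xi$, and let $S_-$ and $S_+$ be the supports on the cells to its left and right. Then
$$S_-=S_0\cup\{i:t_i=l(\xi)\},\qquad S_+=S_0\cup\{i:t_i=r(\xi)\}.\tag{4.5}$$

Now let $\xi=t_j$ be irregular with $j<n$. Let $S$ be the support on the cell to its right, and put $a=\min S$. On that cell, $\dot q_{S,x}$ has degree at most two, so by Lemma 4.2(1) it has exactly one zero in $[l,r]$, where it passes from negative to positive. Since
$$\sum_{i\in S}\dot q_{S,x}(t_i)=\langle\dot q_{S,x},1\rangle_S=0,$$
we get $\dot q_{S,x}(t_a)<0$. Thus $w_a^*$ decreases on the cell. It follows that $w_a^*(\xi)>0$, and so $a=j$.

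If $j+2$ belonged to $S$, the concave generator $q_{S,\xi}$ would take the values $1,0,0$ at $t_j,t_{j+1},t_{j+2}$, which is impossible. Hence $S=\{j,j+1\}$. By reflection, the support on the cell to the left of an irregular point $t_j$, $j>1$, is $\{j-1,j\}$.

Consequently the first and last indices of the support are nondecreasing throughout $I$. On cells their sum lies between $3$ and $2n-1$, and it increases whenever the support changes. Merging adjacent cells with equal support proves (1).

**Step 3** To prove (3.1), we may assume that $w_j^*(x)w_i^*(x')>0$. By Step 2, both $i$ and $j$ then belong to the support at every point of $[x,x']$. All these points are regular, and on this interval
$$\frac{w_j^*}{w_i^*}=\Big(1+\frac{t_j-t_i}{t_i-l}\Big)\Big(1-\frac{t_j-t_i}{r-t_i}\Big).$$
Both factors are positive and increasing, which proves (3.1). For nondecreasing data,
$$\sum_i\{w_i^*(x')-w_i^*(x)\}z_i=\sum_{i<j}\{w_i^*(x)w_j^*(x')-w_j^*(x)w_i^*(x')\}(z_j-z_i)\ge0.$$
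This proves (2).

**Step 4** Let the data be convex. Extend their broken line linearly to a convex function $\varphi$ on $\mathbb R$, and put $F(x)=\sum_iw_i^*(x)\varphi(t_i)$. Define $\pi_S\in\mathcal P$ by
$$\langle\pi_S,p\rangle_S=\sum_{i\in S}\varphi(t_i)p(t_i),\qquad p\in\mathcal P.\tag{4.6}$$
This is the quadratic least squares fit on $S$ with a ridge penalty on its leading coefficient. On a cell with support $S$, equations (4.1) and (4.4) give
$$F(x)=\pi_S(x)-\beta[\pi_S],\qquad[\pi_S]=\|P_2\|_S^{-2}\sum_{i\in S}\varphi(t_i)P_2(t_i).$$
Subtract from $\varphi$ the affine function that agrees with it at the two zeros of $P_2$. This leaves the last sum unchanged and makes each of its terms nonnegative. Hence $F$ is convex on each cell.

It remains to compare the one-sided slopes at the interior knots. Near an irregular knot, Step 2 and (2.2) show that $F=\varphi$, so the slope does not decrease there.

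Let $\xi$ be a regular knot, with supports as in (4.5). By (4.6) and Lemma 4.2(2),
$$\pi_{S_0}(s)=\sum_{i\in S_0}k_{S_0,s}(t_i)\varphi(t_i)\le\varphi(s),\qquad s\in\{l,r\}.\tag{4.7}$$
If $S_+\ne S_0$, the added design point is $r$, and (4.6) gives
$$\langle\pi_{S_+}-\pi_{S_0},p\rangle_{S_+}=\{\varphi(r)-\pi_{S_0}(r)\}p(r),\qquad p\in\mathcal P.$$
Take $p=\dot q_{S_+,\xi}$. By (4.7) and Lemma 4.2(1), applied to $S_+$,
$$\pi_{S_+}'(\xi)-\pi_{S_0}'(\xi)=\{\varphi(r)-\pi_{S_0}(r)\}\,\dot q_{S_+,\xi}(r)\ge0.$$
In the same way, if $S_-\ne S_0$, then
$$\pi_{S_-}'(\xi)-\pi_{S_0}'(\xi)=\{\varphi(l)-\pi_{S_0}(l)\}\,\dot q_{S_-,\xi}(l)\le0.$$
In every case $F'(\xi-)\le\pi_{S_0}'(\xi)\le F'(\xi+)$. Since $F$ is continuous, (3) follows. $\square$

**Proof of Corollary 3.1** For the stochastic order, apply Theorem 3.1(2) to $z_i=\int_y^\infty f_i$. For the likelihood ratio order, let $x<x'$ and $y<y'$. The Cauchy-Binet formula gives
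$$\begin{aligned}&\bar f(y|x)\bar f(y'|x')-\bar f(y'|x)\bar f(y|x')\\&\quad=\sum_{i<j}\{w_i^*(x)w_j^*(x')-w_j^*(x)w_i^*(x')\}\{f_i(y)f_j(y')-f_i(y')f_j(y)\}\ge0.\end{aligned}$$
The last assertion is Theorem 3.1(3). $\square$

**Proof of Theorem 3.2** Write the generator as $q(t)=A(t)-\lambda(t-x)^2$, where
$$A(t)=\lambda\{(x-l)(r-x)+(r+l-2x)(t-x)\}.$$
Condition (3.2) is equivalent to $(r+l-2x)^2\le4(x-l)(r-x)$. It therefore implies that $A(t)+\lambda(t-x)^2\ge0$ for all $t$. If $w_i^*=0$, then also $q(t_i)\le0$, so $|A(t_i)|\le\lambda(t_i-x)^2$. Hence
$$A(t_i)=\lambda s_i(t_i-x)^2+w_i^*,$$
with $s_i=1$ when $w_i^*>0$ and $|s_i|\le1$ otherwise. This says that $(2\tau A(t_i))_i$ is a subgradient at $w^*$ of the convex function $R$ on $\mathbb R^n$. For any real $w$ satisfying (2.2), it follows that
$$R(w)-R(w^*)\ge2\tau\sum_iA(t_i)(w_i-w_i^*)=0.\qquad\square$$

**Proof of Theorem 3.3** Almost surely the covariates are distinct and differ from $x$. By Lemma 4.3(1), $x$ is thus a regular point of $I$ with probability tending to one. We work on this event. Let $q$ be the generator at $x$, and put $\tilde q(u)=Nq(x+hu)$. The weight of observation $i$ is then $N^{-1}\tilde q(u_i)_+$.

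**Step 1** We show that $\tilde q\to p_0$ in probability, where $p_0(u)=\frac34(1-u^2)$. Let $\kappa_n=\frac43(\frac15+\beta/h^2)$. By (3.3), the generator equations become
$$\int\tilde q_+\,d\nu_n=1,\qquad\int u\tilde q_+\,d\nu_n=0,\qquad\int u^2\tilde q_+\,d\nu_n-\tfrac15+\kappa_n\big([\tilde q]+\tfrac34\big)=0.$$
Hence $\tilde q$ minimizes the convex function
$$\widetilde G_n(p)=G_n(p)+\tfrac12\kappa_n\big([p]+\tfrac34\big)^2,\qquad G_n(p)=\tfrac12\int p_+^2\,d\nu_n-p(0)-\tfrac15[p].$$
Define $G$ in the same way as $G_n$, with Lebesgue measure on $[-2,2]$ in place of $\nu_n$. At $p_0$ its gradient vanishes, and its Hessian is the positive definite form $p\mapsto\int_{-1}^1p^2$. So $p_0$ is its unique minimizer.

Take any ball about $p_0$ small enough that all its members are negative for $|u|\ge2$. On this ball, $G_n\to G$ pointwise in probability by Lemma 4.3(1). The Lipschitz constants are $O_p(1)$, so the convergence is uniform. The penalty in $\widetilde G_n$ is nonnegative and vanishes at $p_0$. With probability tending to one, therefore, $\widetilde G_n>\widetilde G_n(p_0)$ on the boundary of the ball, and convexity puts $\tilde q$ inside it.

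This proves the claim. It follows that
$$\frac{x-l}h\to1,\qquad\frac{r-x}h\to1,\qquad\frac{B(w^*(x))}{h^2}\to\frac15\tag{4.8}$$
in probability. In particular, (3.2) holds with probability tending to one.

**Step 2** We evaluate the bias. By (A1) and (A2), uniformly for $|t-x|\le2h$,
$$m_n(t)=f(y|x)+f^{(1,0)}(y|x)(t-x)+\tfrac12f^{(2,0)}(y|x)(t-x)^2+\tfrac12b^2\nabla_{21}f^{(0,2)}(y|x)+o(h^2+b^2).$$
The weights are nonnegative, so (2.2) and (4.8) give
$$\sum_iw_i^*(x)m_n(t_i)-f(y|x)=\tfrac1{10}h^2f^{(2,0)}(y|x)+\tfrac12b^2\nabla_{21}f^{(0,2)}(y|x)+o_p(h^2+b^2).$$

**Step 3** The remaining term is $N^{-1}\sum_i\tilde q(u_i)_+\varepsilon_i$. As Wang and Xiong (2017) emphasized, uniform convergence of random weights does not by itself justify replacing them in a signed sum. We use convergence of their derivatives instead.

Let $D_n=\tilde q_+-K_0$. With probability tending to one, $D_n$ is Lipschitz and vanishes for $|u|\ge2$. The map $p\mapsto p'1(p>0)$ from $\mathcal P$ to $L^2[-2,2]$ is continuous at $p_0$, so $\|D_n'\|_2=o_p(1)$. By Lemma 4.3(2),
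$$\Big|\sum_iD_n(u_i)\varepsilon_i\Big|=\Big|\int_{-2}^2D_n'(s)Z_n(s)\,ds\Big|\le\|D_n'\|_2\|Z_n\|_2=o_p\big((nh/b)^{1/2}\big).$$
Consequently
$$T_n:=\frac{(nhb)^{1/2}}N\sum_i\tilde q(u_i)_+\varepsilon_i=\frac1{g(x)}\Big(\frac b{nh}\Big)^{1/2}\sum_iK_0(u_i)\varepsilon_i+o_p(1).$$
Lemma 5.2 and $\int K_0^2=3/5$ complete the proof. $\square$

**Proof of Theorem 3.4** (1) By scaling, take $h=1$. Let $t_1=-1/2$ and $t_2=1/2$, and place $t_3,\dots,t_n$ in $(1,1+1/n)$. The RNW weights exist on $[0,1/4]$, and $w_1^{RNW}(0)=1/2$.

Fix $x\in(0,1/4]$, and put $v_i=(t_i-x)K(t_i-x)$. Then $v_1<0$. For large $n$, the numbers $v_i$ and $K(t_i-x)$, $i\ge2$, lie in a fixed compact subset of $(0,\infty)$, and so $\sum_iv_i>0$. The equation $\sum_iv_i/(1+\eta v_i)=0$, with positive denominators, then forces $0<\eta<1/|v_1|$.

Hence the weights with $i\ge2$ have bounded ratios, and $w_2^{RNW}(x)=O(1/n)$. Now (2.2) gives $w_1^{RNW}(x)\to\frac23(1-x)$. The values of $w_1^{RNW}$ at $0,\frac18,\frac14$ therefore tend to $\frac12,\frac7{12},\frac12$. But $w_1^{RNW}$ is the fit to the nonincreasing convex data $(1,0,\dots,0)$, so both shapes are lost for large $n$.

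(2) Almost surely no $|u_i|$ equals one. For all sufficiently small $s$, the observations used at $x+hs$ are then those with $|u_i|<1$. Let $E_n$ denote the average over these observations. By (2.3), their weights are proportional to $\omega(u_i-s,\eta)$, where
$$\omega(u,\eta)=\frac{1-u^2}{1+\eta u(1-u^2)}\quad\text{for RNW},\qquad\omega(u,\eta)=(1-u^2)(1-\eta u)\quad\text{for LL}.$$
Set
$$H_n(s,\eta)=E_n\{(u-s)\omega(u-s,\eta)\},\qquad Q_n(s,\eta)=\frac{E_n\{u^2\omega(u-s,\eta)\}}{E_n\{\omega(u-s,\eta)\}}.$$
The multiplier $\eta_n(s)$ is the unique admissible root of $H_n(s,\cdot)$. By (2.2),
$$F_n(x+hs)=x^2+2xhs+h^2Q_n(s,\eta_n(s)).$$

Let $H$ and $Q$ be the corresponding functions for the uniform law on $[-1,1]$. The integrands are smooth for $(s,\eta)$ in a small fixed neighbourhood of the origin. By Lemma 4.3(1) and equicontinuity, $H_n\to H$ and $Q_n\to Q$ uniformly there in probability, together with their derivatives up to order two. Direct calculation gives $\partial_\eta H(0,0)<0$ and
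$$H(s,0)=s^3,\qquad Q(s,0)=\frac{2/15-s^2/3}{2/3-s^2}=\frac15-\frac{s^2}5+O(s^4).$$
It follows that $\eta_n(0)=o_p(1)$, and that the implicit function theorem applies with probability tending to one. Since $\partial_sH(0,0)=\partial_s^2H(0,0)=0$, implicit differentiation gives $\eta_n'(0)=o_p(1)$ and $\eta_n''(0)=o_p(1)$. Therefore $F_n''(x)\to\partial_s^2Q(0,0)=-2/5$ in probability. $\square$

**Proof of Proposition 3.1** (1) Take the design $0,a,2a$, and let $0\le x\le a/2$. The members of $\mathcal W(x)$ are
$$w=(1-x/a+s,\ x/a-2s,\ s),\qquad0\le s\le x/(2a),$$
and $B(w)=x(a-x)+2a^2s$. Thus
$$\frac{dR}{ds}\Big|_{s=0}=4a^2\{x(a-x)+\beta\}+2\tau(1-3x/a).$$
If $a$ is large enough, this derivative is negative for small $x>0$ and positive at $x=a/2$. The optimal third weight therefore vanishes at $0$ and $a/2$, but not everywhere between them. This weight is the fit to the nondecreasing convex data $(0,0,1)$.

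(2) Take the design $-2,-1,1,2$ and $\tau=3\rho/(1-\delta)$, with $\delta>0$ small. Put $x=\delta s$, $w_1=\delta u$ and $w_4=\delta v$. Eliminating $w_2$ and $w_3$ by (2.2), we obtain
$$B=1-\delta^2s^2+3\delta(u+v),$$
$$V=\delta^2(u^2+v^2)+\tfrac12\{1-\delta(u+v)\}^2+\tfrac12\delta^2(s+2u-2v)^2.$$
Let $J(u,v)=B^\rho/\tau+V$. For fixed $s$, as $\delta\to0$, the convex function $\delta^{-2}\{J(u,v)-J(0,0)\}$ converges locally uniformly on $u,v\ge0$ to the strictly convex quadratic
$$\tfrac12(3\rho+4)(u^2+v^2)+(3\rho-6)uv-(1-2s)u-(1+2s)v.$$
On any bounded set of $(u,v)$, the constraints $w_2,w_3\ge0$ are inactive for small $\delta$. So the minimizers converge to the minimizer $(u(s),v(s))$ of this quadratic over the quadrant.

For $s\le-1/2$ we have $v(s)=0$ and $u(s)=(1-2s)/(3\rho+4)$. For $s$ near zero both coordinates are positive, and $u(s)=1/(6\rho-2)-s/5$. When $\rho>2$, the first slope $-2/(3\rho+4)$ exceeds the second slope $-1/5$, so $u(\cdot)$ is not convex.

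Pointwise limits of convex functions are convex. Hence, for small $\delta$, the optimal first weight is not convex in $x$. This weight is the fit to the convex data $(1,0,0,0)$. $\square$

## 5 Appendix

**Lemma 5.1** (Hall and Heyde (1980), Theorem A.5) *Let $U$ and $U'$ be bounded measurable functions of $(X_1,Y_1)$ and $(X_{j+1},Y_{j+1})$, respectively. Then*
$$|\mathrm{Cov}(U,U')|\le4\alpha(j)\|U\|_\infty\|U'\|_\infty.$$

**Lemma 5.2** (Wang and Xiong (2017), equation (4.28)) *Under* (A1)-(A4), *with $u_i$ and $\varepsilon_i$ as defined before Lemma 4.3,*
$$\Big(\frac b{nh}\Big)^{1/2}\sum_{i=1}^nK(u_i)\varepsilon_i\xrightarrow{D}N\Big(0,\ g(x)f(y|x)\nabla_{02}\int K^2\Big).$$
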